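# Transformers Provably Learn Arbitrary Directed Acyclic Graphs via Head-Coupled Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained attention layer can be read as a graph, and it is natural to ask when this is the graph that generated the data. For directed acyclic graphs (DAGs) with $T$ nodes and $K$ parents per node, Cheng et al. proved that gradient ascent on a pairwise objective converges in $O(T^2\log T)$ iterations. They stated a recovery guarantee for the KL divergence and left other $f$-divergences open. We show that this recovery guarantee is false in general, and that no score built from at most $K$ nodes at a time can repair it.

We then couple the heads of the same one-layer transformer through a joint $f$-mutual information. For every strictly convex $f$ and every ordered DAG with positive kernels and in-degree at most $K$, gradient ascent reaches the global optimum and recovers the graph in $O(T\log^2T)$ iterations. The coupling strength has a sharp threshold for global convergence. For fixed kernels and smooth $f$, the sample size is optimal in $T$ and in the edge strength. We also determine the order of the original algorithm's convergence time, removing both logarithmic factors from its bound.

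## I. Introduction

Many data sets are generated by a sparse network of dependencies that is never observed directly. Attention is an appealing tool for recovering such a network, because it assigns a weight to every pair of positions. The theoretical question is whether gradient training puts this weight on the true edges.

Nichani et al. [2] answered the question for trees. For general DAGs, the strongest result we know is due to Cheng et al. [1]. They give each head its own pairwise score, the kernel-guided mutual information (KG-MI). They prove that each head places mass $1-\varepsilon$ on its highest-scoring position after

$$O\Big(\frac{KT}{\eta\Delta}\Big(T\log T+\frac1\varepsilon\log\frac1\varepsilon\Big)\Big)\tag{1}$$

iterations. Here $\eta$ is the learning rate, and $\Delta$ is the gap between the two best scores, which is assumed positive. They suggest from experiments that (1) is tight in $T$. Two obstacles separate this result from a general theory.

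(i) **Correlated parents.** The joint law of a node's parents depends on the rest of the graph, and a pairwise score can prefer a non-parent. *Which objective has the true graph as its optimum, for every DAG and every $f$?*

(ii) **Spurious optima.** Once heads interact, they can lock each other onto a wrong tuple of positions. *When does gradient ascent still find the global optimum, and how quickly?*

### A. Main contributions

1. **Recovery for Every DAG and Every $f$.** We keep the architecture, initialization and optimizer of [1] and change the objective. The heads then find all parents for every strictly convex $f$ (Theorems IV.1 and IV.2). We need no shared kernel, stationarity, distinct marginal kernels or common in-degree. The relevant information gap is proved positive, uniformly in $T$. At a fixed learning rate and accuracy, the iteration count falls from $T^2\log T$ to $T\log^2T$.

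2. **A Sharp Threshold.** With coupling strength $\beta$ and score margin $G$, training always succeeds if $\beta G>(K-1)\log T$. It can fail at an additive constant below this value (Theorem IV.3).

3. **Finite-Sample Guarantees.** For fixed kernels with edge strength $\alpha$, $O(\alpha^{-2}\log T)$ sequences suffice, and this order is necessary. We also treat kernels that are redrawn for each sequence (Theorem IV.4).

4. **Limits of Pairwise Objectives.** We give a four-node counterexample to [1, Theorem IV.3] and show that statistics of $K+1$ nodes are necessary (Propositions III.1 and III.2). We replace the inner bracket in (1) by $T+1/\varepsilon$, prove a matching lower bound, and obtain objective convergence without any gap (Theorem IV.5).

### B. Related Works

**Graph Learning.** Penalized information scores are classical, as are sample sizes logarithmic in the number of nodes [5], [6]. Lower bounds by Fano's inequality appear in [7]. Our estimation proof uses the fact that empirical conditional information is quadratically small under conditional independence, which was exploited for trees in [8]. Our hard instances use noisy parities and the statistical-query argument of [9].

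**Learning Graph Structure with Transformers.** Besides [1] and [2], Chen et al. [3] treat $n$-gram models. Yüksel et al. [4] study head specialization on high-order Markov chains and prove stagewise convergence for a regression surrogate with uncorrelated inputs. Neither covers arbitrary DAGs.

**Training Dynamics of Softmax Models.** Under the objective of [1], each attention column follows softmax policy gradient on a bandit. For $n$ arms and uniform initialization, Mei et al. [10, Theorem 3] bound the suboptimality by $5n^2/t$. In that setting our Lemma C.4 gives $5n/t$. Recent regret bounds for the stochastic algorithm [11], [12] require a learning rate that is small in terms of the gap. The log-exponential form of our objective is the entropic risk, which has been used to encourage coordination in multi-agent learning [13], [14]. Our contribution on this point is the threshold and rate for global convergence.

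## II. Problem Formulation

### A. Data Model

**Graph Structure.** Let $T\ge4$ and $K\ge1$. The DAG has node set $[T]$, and node $i$ has a parent set $p(i)\subseteq[i-1]$ with $|p(i)|\le K$. A node without parents is a root. For a non-root, $p(i)^\ell$ denotes its $\ell$-th smallest parent, or its largest parent if $\ell>|p(i)|$.

**Generation of Random Sequences.** The variables take values in a set $\mathcal S$ of size $S\ge2$. Kernels $\Pi=(\Pi_1,\dots,\Pi_T)$ are drawn from an arbitrary joint law. Then $S_1,\dots,S_T$ are drawn in order, with
$$\mathbb P(S_i=y\mid S_{1:i-1},\Pi)=\Pi_i(y\mid S_{p(i)}).$$

**Assumption II.1 (Positivity).** Almost surely, every entry of every $\Pi_i$ is at least $\gamma>0$.

**Edge Strength.** The influence $\alpha_{j,i}$ of an edge $j\to i$ is the maximum of $|\Pi_i(y|x)-\Pi_i(y|x')|$ over all $y$ and all $x,x'$ that differ only at $j$. An edge whose influence vanishes almost surely can be deleted without changing the data, and we delete all such edges. We assume that some edge remains, and set
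$$\alpha^2=\min_{j\to i}\mathbb E\,\alpha_{j,i}^2>0 .$$

**The Shared-Kernel Model.** In [1], all non-roots have $K$ parents and use one kernel $\pi$. Roots are drawn in blocks of $K$ from $M_\pi$, the law of $K$ consecutive states of the stationary order-$K$ chain. When the parents have law $M_\pi$, the conditional law of the child given its $\ell$-th parent is denoted by $\pi^\ell$. These marginal kernels are assumed distinct there.

For $\pi\ge\gamma$ this is a special case of our model. The chain rule gives each member of a root block at most $K-1$ parents within its block. The resulting conditional probabilities are averages of entries of $\pi$, so they are at least $\gamma$.

### B. Transformer Architecture

We use the reparameterized $K$-head causal attention layer of [1]. Its parameters are $\theta=(Q^1,\dots,Q^K)$, where $Q^\ell\in\mathbb R^{T\times T}$ is the positional key-query matrix of head $\ell$. The attention that node $i$ pays to $j<i$ is
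$$a^\ell_{j,i}=\frac{\exp Q^\ell_{j,i}}{\sum_{k<i}\exp Q^\ell_{k,i}}.$$
Throughout, $\varepsilon\in(0,1/2]$ and $\log$ is the natural logarithm.

## III. A Head-Coupled Information-Theoretic Objective

### A. Preliminaries

Fix a strictly convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Given $\Pi$, let $\nu$ be the law of $S_i$, and let $P(\cdot|S_A)$ be its conditional law given $S_A$. For $A\subseteq[i-1]$, the $f$-mutual information conditioned on $\Pi$ is
$$I_f(i;A)=\mathbb E\sum_y\nu(y)\,f\Big(\frac{P(y|S_A)}{\nu(y)}\Big).$$

The objective of [1] is linear in the attention scores:
$$L_{\rm lin}(\theta)=\frac1{KT}\sum_{\ell}\sum_{j<i}v^\ell_{j,i}\,a^\ell_{j,i}.\tag{2}$$
Here $v^\ell_{j,i}$ is the KG-MI. In the KL case it equals
$$\mathbb E_\pi\sum_{x,y}P_{S_j}(x)\,\pi^\ell(y|x)\log\frac{P_{S_j,S_i}(x,y)}{P_{S_j}(x)P_{S_i}(y)},$$
with all laws conditioned on $\pi$.

### B. Joint Information for Multi-Parent Learning

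The recovery proof in [1] takes the conditional law of $S_i$ given its $\ell$-th parent to be $\pi^\ell$. This is valid when the parents have law $M_\pi$, as in a stationary Markov chain. It fails in a general DAG, and so does the conclusion.

**Proposition III.1 (KG-MI Can Select a Non-Parent).** There is a shared-kernel instance with $T=4$, $K=S=2$, distinct marginal kernels and $\Delta>0$ on which gradient ascent with exact KL-KG-MI scores drives a head to a non-parent.

A different pairwise score would not help.

**Proposition III.2 (Low-Order Statistics Do Not Suffice).** Let $K\ge2$, let $T-1\ge2K$ be a multiple of $K$, and let $0<\kappa\le1/3$. There are a four-state kernel with distinct marginal kernels and $H=\binom{T-2}{K-1}$ DAGs sharing it, with $\gamma=1/12$ and $\alpha=3\kappa/4$, such that the following hold.

1. Every set of at most $K$ nodes has the same law under all $H$ graphs.
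2. Suppose a deterministic method accesses the data only through expectations of $[-1,1]$-valued functions, each with error up to $\xi$. To identify every one of the graphs, it needs at least $(H-1)\xi^2/\kappa^2$ queries.

We therefore score sets of candidate parents. Let $\mathcal A_i$ be the family of subsets of $[i-1]$ of size at most $K$. Define the *joint information gap*
$$\Gamma=\min\big\{I_f(i;p(i))-I_f(i;A):\ i\in[T],\ A\in\mathcal A_i,\ A\not\supseteq p(i)\big\}.$$
For $d\in[0,1]$, let $\omega_f(d)$ be the minimum of $f(r)+f(r')-2f(\frac{r+r'}2)$ over $r,r'\in[\gamma,1/\gamma]$ with $|r-r'|\ge d$. Strict convexity and compactness give $\omega_f(d)>0$ for $d>0$.

**Lemma III.3 (The Gap Is Always Positive).** If $p(i)\subseteq A\subseteq[i-1]$, then $I_f(i;A)=I_f(i;p(i))$. Under Assumption II.1,
$$\Gamma\ge\tfrac34\,\alpha^2\gamma^{2K+1}\omega_f(\alpha/2)>0.$$
If $f''\ge m$ on $[\gamma,1/\gamma]$, then also $\Gamma\ge m\gamma^{2K}\alpha^2/4$.

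### C. Objective Function and Training Algorithm

Call $J\in[i-1]^K$ *sorted* if $J_1<\dots<J_k=J_{k+1}=\dots=J_K$ for some $k\in[K]$. Write $\{J\}$ for its set of entries. Every nonempty $A\in\mathcal A_i$ equals $\{J\}$ for exactly one sorted $J$.

**Definition III.1 (Head-Coupled Objective).** Given a penalty $\lambda\ge0$, let
$$w_i(J)=\max\big\{0,\ I_f(i;\{J\})-\lambda|\{J\}|\big\}$$
for sorted $J$, and let $w_i(J)=0$ otherwise. For $\beta>0$, define
$$L(\theta)=\frac1{\beta T}\sum_{i=2}^T\log\sum_{J\in[i-1]^K}e^{\beta w_i(J)}\prod_{\ell=1}^Ka^\ell_{J_\ell,i}.\tag{3}$$

Each head samples one position, and the tuple is rewarded for the information that it carries jointly. Sorting breaks the symmetry among the heads. Like (2), the objective is measured in information per node. Its supremum is $L^*=\frac1T\sum_{i\ge2}\max_Jw_i(J)$.

As in [1], we first assume access to estimates and later construct them from data.

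**Assumption III.1.** We have estimates with $|\hat I_f(i;A)-I_f(i;A)|\le\xi$ for all $i$ and all $A\in\mathcal A_i$, and $\hat I_f(i;\emptyset)=0$.

**Algorithm 1.**

1. Form $\hat w_i$ and $\hat L$ by substituting $\hat I_f$ for $I_f$.
2. Set $\theta(0)=0$.
3. Iterate $\theta(t+1)=\theta(t)+\eta\nabla\hat L(\theta(t))$.

## IV. Main Theorems

The training results are proved in Appendix C, and the sample bounds in Appendix D.

### A. Convergence of Objective Function

**Theorem IV.1 (Convergence of Objective Function).** Let Assumptions II.1 and III.1 hold. Take $0<\lambda\le\Gamma/(2K)$, $\xi\le\lambda/4$, $\beta=4\lambda^{-1}\log T$ and any $\eta>0$. Set
$$\tau_*=\frac{16\,T\log T}{\eta\lambda}\Big(9+\log T+\frac2\varepsilon\Big)+\log_2T+2 .$$
Then $L^*-L(\theta(t))\le\Gamma\varepsilon/8$ for all $t\ge\tau_*$.

**Comparison with (1).** For $\lambda=\Gamma/(2K)$, the leading term of $\tau_*$ is
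$$O\Big(\frac{KT\log T}{\eta\Gamma}\Big(\log T+\frac1\varepsilon\Big)\Big).$$
The gaps $\Gamma$ and $\Delta$ are different quantities. Lemma III.3 bounds $\Gamma$ below independently of $T$, and only such a lower bound is needed to choose $\lambda$. The estimation error leaves no residual term.

**Cost per iteration.** One gradient of (3) involves $O(T^{K+1})$ scores, against $O(KT^2)$ for (2). Proposition III.2 shows that $T^{\Omega(K)}$ statistics are unavoidable for methods that use expectations of fixed accuracy.

### B. Concentration of Attention Scores

**Theorem IV.2 (Exact Recovery for Every $f$).** Under the conditions of Theorem IV.1, the following hold for every head $\ell$.

1. If $i$ is not a root, then $a^\ell_{p(i)^\ell,i}(t)\ge\frac1{1+\varepsilon}>1-\varepsilon$ for all $t\ge\tau_*$.
2. If $i>1$ is a root, then $a^\ell_{j,i}(t)=\frac1{i-1}$ for all $j<i$ and all $t\ge0$.

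Thus, for $i\ge3$ and $t\ge\tau_*$, the edge $j\to i$ is present exactly when some head gives it attention above $1/2$. Node 2 has a single candidate, which is its parent exactly when $\hat w_2>0$.

The next result shows that $\beta$ must grow like $\log T$, and identifies the constant. The *margin* of a score table is the difference between its largest and second-largest entries.

**Theorem IV.3 (Sharp Coupling Threshold).** Let $\eta>0$ be arbitrary.

1. Let $i\ge3$, and let $\hat w_i$ be any real table with maximizer $J^*$ and margin $G$. If $\beta G>(K-1)\log T$, then $a^\ell_{J^*_\ell,i}(t)\to1$ for every $\ell$.
2. Fix $K\ge2$, $f$, and a sufficiently small $\lambda\ge0$. There are constants $G,C>0$ such that, for every multiple $T\ge4K$ of $K$, some model with $\gamma=1/4$ and $\alpha=1/2$ has the following property. Its exact table $w_T$ is maximized by the parents, with margin $G$. Yet if $\beta G\le(K-1)\log T-C$, training on exact scores gives $a^\ell_{p(T)^\ell,T}(t)\le2K/T$ for all $\ell$ and all $t$.

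For $K=1$ the threshold is zero, which agrees with the success of linear objectives on trees.

### C. Sample Complexity

When each sequence has its own kernel $\pi$, Cheng et al. append a *probe* $(X,Y)$, where $X$ is uniform on $\mathcal S^K$ and $Y\sim\pi(\cdot|X)$. In that setting we use two probes, independent of each other and of the sequence given $\pi$. Fixed kernels need no probes.

**Theorem IV.4 (Learning from Samples).** Let Assumption II.1 hold, let $\delta\in(0,1)$, and suppose we observe $N$ independent sequences. Set $\beta=4\lambda^{-1}\log T$.

1. *Fixed unknown kernels.* Let $f$ be twice differentiable with $0<m\le f''\le M$ on $[\gamma/2,2/\gamma]$. Compute $\hat I_f$ from the empirical law. If
$$0<\lambda\le\frac{m\gamma^{2K}\alpha^2}{64K},\qquad N\ge\frac{64M}{\gamma^{4K+2}\lambda}\log\frac{2(ST)^{2K+1}}\delta,$$
then the conclusions of Theorems IV.1 and IV.2 hold with probability at least $1-\delta$.

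2. *Lower bound.* Any method that identifies each graph of Proposition III.2 with probability at least $1/2$ needs
$$N\ge\frac9{16\alpha^2}\Big(\frac12\log\binom{T-2}{K-1}-\log2\Big).$$

3. *A new shared kernel for each sequence.* For strictly increasing $J$, let $\hat w_i(J)$ be the sample mean of
$$Z_{i,J}=2S^K\mathbf 1\{X=S_J,\,Y=S_i\}-S^{2K}\mathbf 1\{X=X'=S_J,\,Y=Y'\},$$
and set $\hat w_i(J)=0$ otherwise. If
$$\lambda=\frac{\gamma^{2K}\alpha^2}K,\qquad N\ge\frac{128\,S^{4K}}{\gamma^{4K}\alpha^4}\log\frac{2T^{K+1}}\delta,$$
then, with probability at least $1-\delta$, Theorem IV.2(1) holds for all nodes with $K$ parents.

Part 1 covers the KL, Hellinger, Pearson and Neyman divergences. Parts 1 and 2 match at $\alpha^{-2}\log T$ when the other parameters are fixed. Unlike [1, Lemma C.1], parts 1 and 3 need neither long sequences nor a bound on the growth of graph neighborhoods.

### D. The Sharp Rate for Kernel-Guided Mutual Information

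We now return to the unmodified algorithm of [1]. A *column* is the vector $(v^\ell_{j,i})_{j<i}$ for a fixed pair $(\ell,i)$.

**Theorem IV.5.** Consider (2) with arbitrary real scores, and let $L^*_{\rm lin}$ be its supremum. Run gradient ascent from zero using estimates with error at most $\xi$. Let $R>0$ bound the range of every true and every estimated column.

1. Suppose the best entry of a true column exceeds the others by at least $\Delta>0$, and $\xi\le\Delta/4$. Then that entry has attention above $1-\varepsilon$ whenever
$$t\ge\frac{KT}{\eta\Delta}\Big(14T+\frac8\varepsilon\Big)+\log_2T+2.$$
If every nonconstant column has such a gap, then $L^*_{\rm lin}-L_{\rm lin}(\theta(t))\le R\varepsilon$ at these times.

2. If $\eta R\le KT$, then, with no gap assumption, for all $t\ge1$,
$$L^*_{\rm lin}-L_{\rm lin}(\theta(t))\le\frac{9KT^2}{4\eta t}+2\xi.$$

3. If $\eta R\le KT$ and $i\ge3$, then $a^\ell_{j,i}(t)\ge1-\varepsilon$ requires
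$$t\ge\frac{KT}{30\eta R}\Big(i+\frac1\varepsilon-5\Big).$$

For fixed $K,\eta,\Delta,R$, the concentration time is therefore $\Theta(T^2+T/\varepsilon)$, so (1) is not tight. Part 3 also shows that no bounded scores in (2) can attain the iteration count of Theorem IV.2.

## V. Conclusion

One attention layer, trained by gradient ascent, recovers every ordered DAG with bounded in-degree and positive kernels, for every strictly convex $f$. Joint statistics are necessary for this, and the objective (3) needs a coupling strength of order $\log T$.

Like [1], we assume that the node order is known and train on precomputed scores. We do not claim optimal dependence on $K$ or $\gamma$. For kernels redrawn with each sequence, our explicit estimator uses a quadratic score and two probes. We do not know whether one probe suffices.

## Appendix A. Properties of Transition Kernels

Write $q=\gamma^{2K}$. For every set $U$ of nodes and every $x\in\mathcal S^U$,
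$$\mathbb P(S_U=x\mid\Pi)\ge\gamma^{|U|}.\tag{4}$$
To see this, condition on all variables before the largest element of $U$, apply Assumption II.1, and induct on $|U|$. Also $P(y|S_A)\in[\gamma,1]$ for $A\subseteq[i-1]$, since it is an average of entries of $\Pi_i$.

**Proof of Lemma III.3.** If $A\supseteq p(i)$, then $P(\cdot|S_A)=\Pi_i(\cdot|S_{p(i)})$. This gives the first claim.

Now let $A\in\mathcal A_i$ omit a parent $j$. Put $U=A\cup p(i)$, so that $|U|\le2K$, and condition on $\Pi$. With $R_y=P(y|S_U)/\nu(y)$, the conditional information difference is
$$\sum_y\nu(y)\Big(\mathbb Ef(R_y)-\mathbb Ef\big(\mathbb E[R_y\mid S_A]\big)\Big).$$
Every term is nonnegative by Jensen's inequality.

Choose $y$ and $x,x'\in\mathcal S^U$ that differ only at $j$ and attain $\alpha_{j,i}$. The corresponding values $r,r'$ of $R_y$ lie in $[\gamma,1/\gamma]$ and satisfy $|r-r'|=\alpha_{j,i}/\nu(y)$. The two configurations agree on $A$, and each has probability at least $q$ by (4).

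On the event $\{S_A=x_A\}$, move probability mass $q$ from each of $r,r'$ to their midpoint. This preserves $\mathbb E[R_y\mid S_A]$. Jensen's inequality for the modified variable shows that the term of $y$ is at least
$$\nu(y)\,q\,\big(f(r)+f(r')-2f(\tfrac{r+r'}2)\big)\ge\gamma q\,\omega_f(\alpha_{j,i}).$$
Since $\alpha_{j,i}\le1$, we have $\mathbb P(\alpha_{j,i}\ge\alpha/2)\ge3\alpha^2/4$. Averaging over $\Pi$ proves the general bound. If $f''\ge m$, the left side is at least $\nu(y)qm(r-r')^2/4\ge qm\alpha_{j,i}^2/4$, and averaging proves the last claim. ∎

## Appendix B. Discussion of Pairwise Scores

**Proof of Proposition III.1.** Take $\mathcal S=\{\pm1\}$, the root block $\{1,2\}$, parent sets $p(3)=\{1,2\}$ and $p(4)=\{1,3\}$, and the fixed kernel
$$\pi(y|x_1,x_2)=\tfrac12\Big(1+y\Big(\frac{x_1}2+\frac{x_2}{20}\Big)\Big).$$
The law $M_\pi(x_1,x_2)=\frac14(1+x_1x_2/10)$ is stationary, because all means vanish and $\frac12\cdot\frac1{10}+\frac1{20}=\frac1{10}$. Hence $\pi^\ell(y|x)=\frac12(1+\rho_\ell xy)$, with $\rho_1=0.505$ and $\rho_2=0.1$. These kernels are distinct.

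Every node is uniform. With $c_{ij}=\mathbb E S_iS_j$, the KL-KG-MI equals $\phi_\ell(c_{ij})$, where
$$\phi_\ell(c)=\frac{1+\rho_\ell}2\log(1+c)+\frac{1-\rho_\ell}2\log(1-c).$$
This function is strictly concave, vanishes at $0$, and is maximized at $\rho_\ell$.

At node 3 we have $c_{3\ell}=\rho_\ell$, so both heads have unique maximizers. At node 4, the relation $c_{4j}=c_{1j}/2+c_{3j}/20$ gives
$$(c_{41},c_{42},c_{43})=(0.52525,\ 0.055,\ 0.3025).$$
The scores of head 1 are $0.133$, $0.026$ and $0.110$ to three decimals. For head 2, note that $\phi_2(0.3)=0.55\log1.3+0.45\log0.7<-0.016$. Therefore
$$\phi_2(c_{42})>0>\phi_2(c_{43})>\phi_2(c_{41}).$$
Thus $\Delta>0$. By Theorem IV.5(1), head 2 converges to node $2\notin p(4)$. ∎

**Proof of Proposition III.2.** Write states as $(u,v)\in\{\pm1\}^2$ and define
$$\pi\big((u,v)\mid(u_\ell,v_\ell)_{\ell\le K}\big)=\tfrac14\big(1+\tfrac12uu_K\big)\Big(1+\kappa v\prod_{\ell}v_\ell\Big).$$
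All entries are at least $1/12$. Under $M_\pi$, the $u_\ell$ form a symmetric Markov chain with one-step correlation $1/2$. The $v_\ell$ are uniform and independent of each other and of the $u_\ell$. So the mean of $u$ under $\pi^\ell$ is $2^{-(K-\ell+1)}u_\ell$, and the marginal kernels are distinct.

Let nodes $1,\dots,T-1$ form independent root blocks. Let $p(T)$ be any $K$-set $A\subseteq[T-1]$ containing $T-1$. There are $H$ choices. The first $K-1$ parents have influence $3\kappa/4$, and the last has at least this influence. Edges within blocks have influence $1/4$. Hence $\alpha=3\kappa/4$.

Let $P_A$ be the law of the sequence. Let $P_0$ be the law for $\kappa=0$, which does not depend on $A$. Then
$$\frac{dP_A}{dP_0}=1+\kappa\chi_A,\qquad\chi_A=v_T\prod_{j\in A}v_j.\tag{5}$$
Under $P_0$, all the $v_j$ are independent uniform signs, independent of the $u_j$. A set of at most $K$ nodes omits a factor of $\chi_A$, so it has the same law under $P_A$ as under $P_0$. This proves part 1.

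The $\chi_A$ are orthonormal in $L^2(P_0)$. For $|\varphi|\le1$, Bessel's inequality gives $\sum_A(\mathbb E_A\varphi-\mathbb E_0\varphi)^2\le\kappa^2$. Answer every query $\varphi$ with $\mathbb E_0\varphi$. Each answer excludes at most $\kappa^2/\xi^2$ graphs, and a correct method must exclude at least $H-1$. This proves part 2. ∎

If $\kappa$ is given an independent uniform sign in each sequence, (5) shows that every graph produces the law $P_0$. So some side information is needed in Theorem IV.4(3).

## Appendix C. Proofs of the Training Results

### A. One Gradient Step

Let $a=\mathrm{softmax}(Q)\in\mathbb R^n$ with $n\ge2$. A *step of size $h>0$ with rewards $v$* adds to $Q_j$ the quantity
$$g_j=ha_j(v_j-\bar v),\qquad\bar v=\sum_ka_kv_k.$$
This is a gradient step on $\bar v$ with $v$ held fixed. A superscript $+$ denotes values after the step. For all $j,k$,
$$g_k-g_j=h(a_k-a_j)(v_k-\bar v)+ha_j(v_k-v_j).\tag{6}$$

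The first lemma is essentially [1, Lemma D.2], restated for odds.

**Lemma C.1.** Suppose an index $*$ maximizes both $a$ and $v$. Then it maximizes $g$ and $a^+$. If moreover $v_*-v_j\ge D\ge0$ for all $j\ne*$, then the odds $z=a_*/(1-a_*)$ satisfy
$$\log z^+\ge\log z+hDa_*(1-a_*).$$

*Proof.* For $k=*$, both terms in (6) are nonnegative, which gives the first claim. Under the gap condition, $v_*-\bar v\ge(1-a_*)D$. Hence, for $j\ne*$,
$$g_*-g_j\ge hD\big[(a_*-a_j)(1-a_*)+a_j\big]\ge hDa_*(1-a_*).$$
Now use $1/z=\sum_{j\ne*}e^{Q_j-Q_*}$. ∎

**Lemma C.2.** Let $n\ge2$, $c>0$, $\sigma\in[0,1]$ and $z_0\ge1/n$. Suppose that, for all $t$,
$$\log z_{t+1}\ge\log z_t+\frac{cz_t}{(1+z_t)(z_t+\sigma)}.$$
Then $z_t\ge1/\varepsilon$ for all $t\ge c^{-1}(6\sigma n+2\log n+4/\varepsilon)+\log_2n+2$.

*Proof.* The sequence is increasing, so it suffices to count the iterates below $1/\varepsilon$.

On $[2^{-k},2^{-k+1})$, each step raises $\log z$ by at least $c/(2(1+\sigma2^k))$. This interval therefore contains at most $1+2(\log2)(1+\sigma2^k)/c$ iterates. Summing over $1\le k\le\lceil\log_2n\rceil$ bounds the number of iterates below 1 by
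$$\log_2n+1+c^{-1}\big(2\log(2n)+6\sigma n\big).$$

For $z_t\ge1$ we have $z_{t+1}\ge z_t+cz_t^2/(1+z_t)^2\ge z_t+c/4$. So $[1,1/\varepsilon)$ contains at most $1+4(1/\varepsilon-1)/c$ iterates. Add the two counts and use $2\log2<4$. ∎

### B. Dynamics of Coupled Heads

Fix $i\ge3$, put $n=i-1$, and drop $i$ from the notation. Define
$$F=\sum_Je^{\beta\hat w(J)}\prod_ka^k_{J_k},\qquad V^\ell_j=\sum_{J:J_\ell=j}e^{\beta\hat w(J)}\prod_{k\ne\ell}a^k_{J_k}.$$
Then $F=\sum_ja^\ell_jV^\ell_j$, and $V^\ell$ does not depend on head $\ell$. Thus, in each iteration of Algorithm 1, head $\ell$ takes a step of size $h=\eta/(\beta T)$ with the current rewards $V^\ell/F$.

**Lemma C.3.** Suppose that a tuple $J^*$ satisfies
$$\sigma:=\max_\ell\max_{j\ne J^*_\ell}\sum_{J:J_\ell=j}e^{\beta(\hat w(J)-\hat w(J^*))}<1.$$
Then $a^\ell_{J^*_\ell}(t)\ge1/(1+\varepsilon)$ for every $\ell$ whenever
$$t\ge\frac{\beta T}{\eta(1-\sigma)}\Big(6\sigma n+2\log n+\frac4\varepsilon\Big)+\log_2n+2.$$

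*Proof.* We show by induction that $J^*_\ell$ maximizes $a^\ell(t)$ for every $\ell$. This holds at $t=0$. If it holds at time $t$, then for $j\ne J^*_\ell$,
$$V^\ell_j\le\sigma e^{\beta\hat w(J^*)}\prod_{k\ne\ell}a^k_{J^*_k}\le\sigma V^\ell_{J^*_\ell}.$$
Lemma C.1 applies to every head and completes the induction.

Write $a=a^\ell_{J^*_\ell}$ and $z=a/(1-a)$. The last display gives $F\le V^\ell_{J^*_\ell}(a+\sigma(1-a))$. So the rewards have gap at least $(1-\sigma)/(a+\sigma(1-a))$. Lemma C.1 now yields
$$\log z^+-\log z\ge\frac{h(1-\sigma)a(1-a)}{a+\sigma(1-a)}=\frac{h(1-\sigma)z}{(1+z)(z+\sigma)}.$$
Apply Lemma C.2 with $c=h(1-\sigma)$ and $z_0=1/(n-1)$. ∎

### C. Attention Concentration: Proof of Theorem IV.2

Let $\hat u_i(A)=\hat I_f(i;A)-\lambda|A|$. We claim that, for all $A\in\mathcal A_i$,
$$\hat u_i(p(i))-\hat u_i(A)\ge\begin{cases}\frac\lambda2\,|A\setminus p(i)|,&A\supseteq p(i),\\[2pt] \frac\lambda2\,K,&\text{otherwise.}\end{cases}\tag{7}$$
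If $A$ adds $k\ge1$ nodes to $p(i)$, Lemma III.3 shows that the left side is at least $k\lambda-2\xi\ge k\lambda/2$. If $A$ omits a parent, it is at least $\Gamma-K\lambda-2\xi\ge K\lambda/2$. The rest of the proof uses only (7).

**Root nodes.** Here (7) gives $\hat u_i(A)<0$ for every nonempty $A$. Hence $\hat w_i\equiv0$. The term of node $i$ in $\hat L$ vanishes identically, so its parameters never move.

**Non-root nodes.** The case $i=2$ is trivial, so let $i\ge3$ and $J^*=(p(i)^\ell)_{\ell\le K}$. Taking $A=\emptyset$ in (7) gives $\hat w(J^*)=\hat u_i(p(i))\ge K\lambda/2$. Note that $e^{-\beta\lambda/2}=T^{-2}$.

At most $n^k$ sorted tuples represent supersets of $p(i)$ with $k\ge1$ extra nodes. For each of them, $e^{\beta(\hat w(J)-\hat w(J^*))}\le T^{-2k}$. There are at most $n^K$ other tuples $J\ne J^*$, and for each of them this quantity is at most $T^{-2K}$. Both bounds also cover tuples of score zero, since $\hat w(J^*)\ge K\lambda/2$.

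With $x=n/T^2\le3/16$, we obtain
$$\sigma\le x^K+\frac x{1-x}\le\frac{7x}3.$$
Thus $\sigma\le1/2$ and $\sigma n\le3$. The time in Lemma C.3 is at most
$$\frac{2\beta T}\eta\Big(18+2\log T+\frac4\varepsilon\Big)+\log_2T+2=\tau_*.\qquad∎$$

### D. Objective Convergence: Proof of Theorem IV.1

The exact scores also satisfy (7). So $w_i\equiv0$ at roots, and the parent tuple maximizes $w_i$ at non-roots. At each non-root, keep only that tuple in the inner sum of (3). For $t\ge\tau_*$, Theorem IV.2 gives
$$L^*-L(\theta(t))\le\frac K\beta\log(1+\varepsilon)\le\frac{K\lambda\varepsilon}{4\log T}\le\frac{\Gamma\varepsilon}8.\qquad∎$$

### E. The Threshold: Proof of Theorem IV.3

For part 1, we have $\sigma\le n^{K-1}e^{-\beta G}<1$, so Lemma C.3 applies for every $\varepsilon$.

**Construction for part 2.** Write $T=K(b+2)$, so that $b\ge T/(2K)$. The first $2K-1$ nodes are independent uniform signs $X_1,\dots,X_K,R_1,\dots,R_{K-1}$. Put $R_0=R_K=1$. Next come consecutive blocks $B_1,\dots,B_K$ of $b$ nodes each.

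Each node in $B_\ell$ equals $X_\ell R_{\ell-1}R_\ell$ times a fresh independent sign of mean $1/2$. Node $T$ equals $X_1\cdots X_K$ times another such sign. All in-degrees are at most $K$, with $\gamma=1/4$ and $\alpha=1/2$.

**The score table.** Suppose that $A\in\mathcal A_T$ and $\mathbb E[S_T\prod_{j\in A}S_j]\ne0$. Every $X_\ell$ must cancel, so $A$ consists of exactly one node from each set $\{\ell\}\cup B_\ell$. Every $R_\ell$ must also cancel. Hence either $A=[K]$, or $A$ has one node in each $B_\ell$. The correlations in these two cases are $1/2$ and $2^{-K-1}$, and in both cases $S_A$ is uniform.

By Fourier expansion, $S_T$ is independent of $S_A$ for every other $A\in\mathcal A_T$. In the two exceptional cases, the information equals $\psi(c)=\frac12(f(1+c)+f(1-c))$, where $c$ is the correlation. The function $\psi$ is strictly increasing on $[0,1)$ and vanishes at 0.

Let $\lambda<\psi(2^{-K-1})/K$, and set
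$$w^*=\psi(1/2)-K\lambda,\qquad w'=\psi(2^{-K-1})-K\lambda,\qquad G=w^*-w'.$$
The table equals $w^*$ at $(1,\dots,K)$, equals $w'>0$ on $B_1\times\dots\times B_K$, and vanishes elsewhere.

**The dynamics.** Put $D^*=e^{\beta w^*}-1$, $D'=e^{\beta w'}-1$ and $C=(K-1)\log(2K)+\log(w^*/w')$. Since $(1-e^{-\beta w})/w$ decreases in $w>0$, the hypothesis on $\beta$ gives
$$D^*/D'\le(w^*/w')e^{\beta G}\le b^{K-1}.$$

By symmetry, head $\ell$ gives attention $x_t$ to node $\ell$, attention $y_t$ to each node of $B_\ell$, and a common value to all other nodes. None of these values depends on $\ell$. The corresponding values of $V^\ell_j$ are
$$1+D^*x_t^{K-1},\qquad1+D'(by_t)^{K-1},\qquad1.$$
If $y_t$ is the largest attention value, then the nodes of $B_\ell$ also have the largest reward. By Lemma C.1 and induction from $t=0$, $y_t$ is always largest. Hence $x_t\le y_t\le1/b\le2K/T$. ∎

### F. Linear Objectives: Proof of Theorem IV.5

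**Lemma C.4.** Start from $Q=0$ and take steps of size $h$ with fixed rewards of range at most $R$, where $hR\le1$. Let $*$ maximize $v$. Then, for all $j$ and all $t\ge1$,
$$a_j(t)\,(v_*-v_j)\le\frac{e^{3hR/2}}{ht}.$$

*Proof.* We first show by induction that $v_k\ge v_j$ implies $a_k\ge a_j$ at all times. Given $a_k\ge a_j$, identity (6) yields $g_k-g_j\ge-(a_k-a_j)$. Also $Q_k-Q_j=\log(a_k/a_j)\ge a_k-a_j$. Thus $Q_k^+\ge Q_j^+$.

By this ordering and Jensen's inequality,
$$\log\sum_ja_je^{g_j}\ge\sum_ja_jg_j=\frac h2\sum_{j,k}a_ja_k(a_j-a_k)(v_j-v_k)\ge0.$$
Together with Lemma C.1, this shows that $s=\log(a_*^+/a_*)$ satisfies $0\le s\le g_*\le hRa_*$. Since $a_*s\le a_*^+-a_*$, we get
$$\sum_ts_t^2\le hR\sum_ta_*(t)s_t\le hR.\tag{8}$$

Fix $j$, and put $\Delta_j=v_*-v_j$ and $Y=1/a_j-1/a_*\ge0$. Using $e^x\ge1+x$ and (6),
$$a_*^+Y^+=\frac{a_*}{a_j}e^{g_*-g_j}-1\ge a_*\big[(1+g_*)Y+h\Delta_j\big].$$
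Since $g_*\ge s$ and $(1+s)e^{-s}\ge e^{-s^2/2}$, it follows that
$$Y^+\ge e^{-s^2/2}\,Y+e^{-hR}h\Delta_j.$$
Iterating and using (8) gives $1/a_j(t)\ge Y_t\ge e^{-3hR/2}h\Delta_jt$. ∎

We now prove the theorem. Each column takes steps of size $h=\eta/(KT)$, with its estimated scores as fixed rewards. Columns of length one are trivial.

**Part 1.** The estimated gap is at least $\Delta/2$. By Lemma C.1, the odds satisfy Lemma C.2 with $\sigma=1$ and $c=h\Delta/2$. The stated time follows from $2\log n\le n\le T$. Each nonconstant column then loses at most $R\varepsilon$, and constant columns lose nothing.

**Part 2.** By Lemma C.4, a column of node $i$ has estimated suboptimality at most $e^{3/2}(i-2)/(ht)$. Summing over columns and dividing by $KT$ gives at most $e^{3/2}KT^2/(2\eta t)$, and $e^{3/2}/2<9/4$. The true and estimated objectives differ by at most $\xi$ everywhere, which adds $2\xi$.

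**Part 3.** An estimated maximizer $*$ always has the largest attention, so it suffices to follow its log-odds $x=\log z$. For $j\ne*$, both $a_j$ and $a_*(1-a_*)$ are at most $\min(a_*,1-a_*)\le e^{-|x|}$. Hence
$$0\le x^+-x\le\max_{j\ne*}(g_*-g_j)\le2hRe^{-|x|}\le2.$$
On $[x,x^+]$, the derivative of $2\sinh$ is at most $2e^{|x|+2}$. So $z-1/z=2\sinh x$ grows by at most $4e^2hR\le30hR$ per step. It starts at or below $2-n$, and it is at least $1/\varepsilon-2$ once $a_*\ge1-\varepsilon$. Therefore $30hRt\ge n+1/\varepsilon-4$, where $n=i-1$. ∎

## Appendix D. Estimation: Proof of Theorem IV.4

**Part 1.** It suffices to verify (7), because Lemma III.3 already gives $\lambda\le\Gamma/(2K)$. Define $\zeta>0$ by $\zeta^2=\gamma^2\lambda/(8M)$. Then $\zeta\le\min(\gamma/2,\alpha/4)$.

There are at most $(ST)^{2K+1}$ events that prescribe the values of between 1 and $2K+1$ nodes. By Hoeffding's inequality and the choice of $N$, with probability at least $1-\delta$ all their empirical probabilities are within $q\zeta/4$ of the truth. Work on this event.

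For $U\subseteq[i-1]$ with $|U|\le2K$, inequality (4) gives
$$\hat P(S_U=x)\ge\frac q2,\qquad|\hat P(y|x)-P(y|x)|\le\frac{q\zeta/2}{q/2}=\zeta.$$
All these empirical conditional probabilities, including $\hat\nu(y)$, therefore lie in $[\gamma/2,1]$. Their ratios lie in $[\gamma/2,2/\gamma]$.

For $B\subseteq U$, put
$$W(B,U)=\sum_y\frac{\hat{\mathbb E}\big(\hat P(y|S_U)-\hat P(y|S_B)\big)^2}{\hat\nu(y)}.$$
Expand $f$ to second order around $\hat P(y|S_B)/\hat\nu(y)$. The linear term has empirical mean zero by the tower property, so
$$\frac m2W(B,U)\le\hat I_f(i;U)-\hat I_f(i;B)\le\frac M2W(B,U).$$

Take $A\in\mathcal A_i$ and $U=A\cup p(i)$. The true conditional laws given $S_U$ and $S_{p(i)}$ coincide. Since $S\le1/\gamma$, we get $W(p(i),U)\le8S\zeta^2/\gamma\le\lambda/M$. Hence
$$\hat I_f(i;U)-\hat I_f(i;p(i))\le\lambda/2.\tag{9}$$
When $A\supseteq p(i)$, this proves the first case of (7).

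If $A$ omits a parent, choose $x,x',y$ as in Appendix A. The two configurations agree on $A$, each has empirical probability at least $q/2$, and $|\hat P(y|x)-\hat P(y|x')|\ge\alpha/2$. The elementary inequality
$$(r-c)^2+(r'-c)^2\ge(r-r')^2/2\tag{10}$$
gives $W(A,U)\ge q\alpha^2/16$. So $\hat I_f(i;U)-\hat I_f(i;A)\ge mq\alpha^2/32\ge2K\lambda$. Combining this with (9),
$$\hat u_i(p(i))-\hat u_i(A)\ge2K\lambda-\lambda/2-K\lambda\ge K\lambda/2.$$

**Part 2.** By (5), $D_{\rm KL}(P_A\|P_0)\le\chi^2(P_A\|P_0)=\kappa^2$. For a uniformly random $A$, the mutual information between $A$ and the sample is therefore at most $N\kappa^2$. Fano's inequality bounds the error probability below by $1-(N\kappa^2+\log2)/\log H$. Substituting $\kappa=4\alpha/3$ proves the claim.

**Part 3.** Let $i$ have $K$ parents, listed increasingly in $J^*$. Averaging first over the probes and then over $S_i$ gives
$$\begin{aligned}\mathbb EZ_{i,J}&=\mathbb E\big[2\pi(S_i|S_J)-\|\pi(\cdot|S_J)\|_2^2\big]\\&=\mathbb E\|\pi(\cdot|S_{J^*})\|_2^2-\mathbb E\|\pi(\cdot|S_{J^*})-\pi(\cdot|S_J)\|_2^2.\end{aligned}$$

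A strictly increasing $J\ne J^*$ omits a parent $j$. Given $\pi$, apply (4) and (10) to two configurations of $\{J\}\cup p(i)$ that differ only at $j$ and attain $\alpha_{j,i}$. This shows that the last expectation is at least $G_0=q\alpha^2/2$. Also $\mathbb EZ_{i,J^*}\ge1/S\ge G_0$. The population table thus has margin at least $G_0$.

Each $Z_{i,J}$ lies in an interval of length at most $2S^{2K}$. By Hoeffding's inequality and a union bound over at most $T^{K+1}$ entries, all sample means are within $G_0/4$ of their expectations with probability at least $1-\delta$. The empirical margin is then at least $G_0/2$.

Since $\beta=2K(\log T)/G_0$, we obtain $\sigma\le T^{K-1}T^{-K}=1/T$. Lemma C.3 gives the conclusion for all $t\ge\tau_*$. ∎

## References

[1] Y. Cheng, Y. Huang, Z. Xiong, Y. Liang, and V. Y. F. Tan, "Transformers provably learn directed acyclic graphs via kernel-guided mutual information," arXiv:2510.25542, 2025.

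[2] E. Nichani, A. Damian, and J. D. Lee, "How transformers learn causal structure with gradient descent," ICML, 2024.

[3] S. Chen, H. Sheen, T. Wang, and Z. Yang, "Unveiling induction heads: Provable training dynamics and feature learning in transformers," NeurIPS, 2024.

[4] O. K. Yüksel, R. Alvarez Lucendo, and N. Flammarion, "Incremental learning of sparse attention patterns in transformers," ICML, 2026.

[5] K.-U. Höffgen, "Learning and robust learning of product distributions," COLT, 1993.

[6] O. Zuk, S. Margel, and E. Domany, "On the number of samples needed to learn the correct structure of a Bayesian network," UAI, 2006.

[7] A. Ghoshal and J. Honorio, "Information-theoretic limits of Bayesian network structure learning," AISTATS, 2017.

[8] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran, "Near-optimal learning of tree-structured distributions by Chow–Liu," STOC, 2021.

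[9] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," STOC, 1994.

[10] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," ICML, 2020.

[11] T. Lattimore, "A Lyapunov analysis of softmax policy gradient for stochastic bandits," arXiv:2603.26547, 2026.

[12] Y. Jia and D. Ouyang, "Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment," arXiv:2607.29593, 2026.

[13] R. Zhang, N. Li, A. Ozdaglar, J. Shamma, and G. Zardini, "Optimism as risk-seeking in multi-agent reinforcement learning," arXiv:2509.24047, 2025.

[14] A. Sinha, M. Geist, and A. Mahajan, "Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence," arXiv:2604.09495, 2026.
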